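# Distributed Temporal Difference Learning over Encounter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed policy evaluation when the communication network is produced by the process being evaluated. There are $N$ agents with private rewards. They run independent stationary copies of one Markov chain, and can exchange messages only while they occupy the same state. Consider any lazy reversible chain with hitting time $H\ge N$ and relaxation time $t_{\rm rel}$. We prove that every agent hears from every other within
$$\tilde O\Big(H/N+\sqrt{Ht_{\rm rel}/N}\Big)\le\tilde O\big(H/\sqrt N\big)$$
steps, which can be far shorter than the mixing time. A least-squares temporal-difference (TD) algorithm therefore reproduces its centralized estimate after this delay. Up to logarithms, no algorithm has a better guarantee in terms of $H$, $t_{\rm rel}$ and $N$. Linear sum-preserving schemes, including primal-dual distributed TD-learning, converge no faster than the chain relaxes, however many agents there are.

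## 1 Introduction

We determine how quickly moving agents can evaluate a policy when they communicate only by meeting. Lee and Hu [1] analyze a primal-dual algorithm, the distributed gradient TD (DGTD), over graphs that are drawn independently at each step and are connected in the mean. Their robotic example has a different kind of network. There, the robots follow independent copies of one Markov decision process (MDP), and two robots are linked when they are close.

We call the extreme case, in which agents are linked only at the same state, an *encounter network*. Its mean graph is complete. However, the graph at each step is typically very sparse and depends strongly on its past. The question is which properties of the Markov chain control the time needed to learn the team's value function.

Two standard parameters suffice: the hitting time $H$ and the relaxation time $t_{\rm rel}$. Up to logarithms, the worst-case time is
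$$\tau_0+\sqrt{\tau_0\,t_{\rm rel}},\qquad \tau_0:=\max\{1,H/N\}.\tag{1}$$

The paper makes three contributions.

1. We prove that information passes between all pairs of agents within time (1), up to logarithms, on every lazy reversible chain (Proposition 1). No geometry, symmetry or degree bound is assumed. To our knowledge, this is the first bound for general chains that can fall polynomially below the mixing time.
2. We deduce a finite-time guarantee for distributed policy evaluation (Proposition 2). We show that (1) is optimal among all algorithms, throughout the range of the three parameters (Proposition 3).
3. We show that DGTD and other linear sum-preserving methods cannot obtain the square-root gain (Proposition 4).

*Related works:* Finite-time analyses of distributed TD-learning take the network as given [1,2,3]. Our estimator is least-squares TD [4] with a single final aggregation, in the spirit of the one-shot averaging of [5]. What is new is the bound on the time this aggregation takes.

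The closest results concern rumors among random walkers. For general graphs, Dimitriou, Nikoletseas and Spirakis [6] bound the infection time by $O(\log N)$ times the meeting time of two walkers, a bound that does not improve with $N$. The general bounds of Clementi, Silvestri and Trevisan [7] are at least the mixing time. Sharp answers are known for special graphs: random regular graphs [8], the planar grid [9], and higher-dimensional grids [10]. On the planar grid with $S$ vertices the answer is $\tilde\Theta(S/\sqrt N)$, whereas the general bounds give at least order $S$. Proposition 1 shows that the grid rates are instances of one inequality valid for all lazy reversible chains. Our lower bound uses path counting of the kind found in [11].

Square-root dependence on the inverse spectral gap is classical for the diameter of a fixed graph [12]. It is also available for gossip with independent edge activations [13], but it fails for general time-varying graphs [14]. Our proof adapts the cutset argument of Nash-Williams [15], and the energy characterization of mean hitting times [16, Chapter 3], to a moving population.

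## 2 Preliminaries

### 2.1 Notation and terminology

The state space $\mathcal S$ has $S\ge2$ elements, and there are $N\ge2$ agents. The evaluated policy has transition matrix $P$ and stationary distribution $d$, and $D:={\rm diag}(d)$. For functions on $\mathcal S$, we write
$$\langle f,g\rangle:=\sum_xd(x)f(x)g(x),\qquad \bar f:=\langle f,1\rangle .$$
The signed measure with density $f$ is $fd$. The positive and negative parts of $f$ are $f_\pm$, and $\delta_x$ is a point mass. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Reversible Markov chains

**Assumption 1.** $P$ is irreducible and reversible, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_S\ge0$.

Nonnegativity holds for every lazy chain. Let $T_y$ be the first time $t\ge0$ at which the chain is at $y$, and define
$$p_t(x,y):=\frac{P^t(x,y)}{d(y)},\qquad t_{\rm rel}:=\frac1{1-\lambda_2},\qquad H:=\max_y\mathbb E_d[T_y].$$
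With orthonormal eigenfunctions $\varphi_k$, we have $p_t(x,y)=1+\sum_{k\ge2}\lambda_k^t\varphi_k(x)\varphi_k(y)$. We use the standard identity [16, Chapter 2]
$$\mathbb E_d[T_y]=\sum_{t\ge0}\big(p_t(y,y)-1\big).\tag{2}$$
Its terms are nonnegative and nonincreasing. Together with the Cauchy–Schwarz inequality, this gives
$$|p_t(x,y)-1|\le H/(t+1).\tag{3}$$
Averaging (2) over $y\sim d$ gives $\sum_{k\ge2}(1-\lambda_k)^{-1}\le H$. Hence $1\le t_{\rm rel}\le H$ and $S\le H+1$.

### 2.3 Encounter communication network

**Assumption 2.** The agents' states $X_1(t),\dots,X_N(t)$ are independent $P$-chains started from $d$. Agents $i$ and $j$ can exchange messages at time $t$ exactly when $X_i(t)=X_j(t)$.

**Definition 1.** Agent $i$ *reaches* agent $j$ during $[t,t']$ if there are agents $i=i_0,\dots,i_k=j$, with $k\ge0$, and times $t\le t_1\le\dots\le t_k\le t'$ such that $X_{i_{l-1}}(t_l)=X_{i_l}(t_l)$ for every $l$.

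In a shortest such relay, the agents are distinct and the times strictly increase. One hop per step is therefore enough. Our upper bounds remain valid when a larger communication radius adds links.

## 3 Distributed policy evaluation overview

Agent $i$ receives a private reward $\hat r_i(t)\in[0,1]$ on its own transition, with conditional mean $r_i(X_i(t))$. This is the decoupled scenario of [1]. The discount factor is $\gamma\in(0,1)$. The feature matrix $\Phi$ has rows $\phi(x)^T$ with $\|\phi(x)\|_2\le1$, and the agents know a number $\mu$ with
$$0<\mu\le(1-\gamma)\lambda_{\min}(\Phi^TD\Phi).$$
The projected Bellman equation for the team reward is
$$Bw^*=y,\qquad B:=\Phi^TD(\Phi-\gamma P\Phi),\qquad y:=\Phi^TD\,\frac1N\sum_ir_i .$$
Since $w^TBw\ge\mu\|w\|_2^2$ for all $w$, we have $\|w^*\|_2\le1/\mu$.

**Problem 1.** Every agent must estimate $w^*$ from its own observations and the messages it receives at encounters.

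## 4 Spreading time of the encounter network

This section states the main result, which concerns the network alone.

**Proposition 1 (Spreading time).** There are universal constants $C_1,C_2$ such that the following holds under Assumptions 1 and 2. For $\delta\in(0,1/2]$, put
$$\tau:=\Big\lceil C_1\frac HN\ln\frac{NH}\delta\Big\rceil,\qquad T^*:=\Big\lceil C_2\big(\tau+\sqrt{\tau\,t_{\rm rel}}\big)\ln\frac N\delta\Big\rceil .$$
Then, with probability at least $1-\delta$, every agent reaches every other agent during $[0,T^*]$.

The main estimates are proved in Section 5 and assembled in the Appendix.

**Remark 1.** The proof follows the number $m$ of informed agents and an electrical resistance $R$ attached to their positions. In a window of length $3\tau$, there is a cut size $b$ such that, on average, $m$ grows by order $b$ and $R$ falls by order $N\tau/b$. A narrow cut slows the first quantity but speeds up the second. The resistance available to lose is $O(N(t_{\rm rel}+\tau)/m)$. This suggests that the number $n$ of windows needed to double $m$ satisfies
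$$n^2\le\Big(\sum b\Big)\Big(\sum\frac1b\Big)\lesssim1+\frac{t_{\rm rel}}\tau .$$

## 5 Resistance analysis

In this section, we define the resistance and analyze one window. Fix an integer $\tau$ with $N\tau\ge96H$, and put $h:=N\tau/48\ge2H$.

Define the positive semidefinite kernel
$$G(x,y):=\sum_{t\ge0}\big(p_{2t}(x,y)-1\big).$$
For signed measures, let $G\nu(x):=\sum_yG(x,y)\nu(y)$ and $\langle\nu,\nu'\rangle_G:=\sum_x\nu(x)G\nu'(x)$, with seminorm $\|\cdot\|_G$. By (2), $G(x,x)\le H$. Thus the difference of two probability measures has seminorm at most $2\sqrt H$. Moreover,
$$G(fd)=\sum_{t\ge0}(P^{2t}f-\bar f),\qquad\|fd\|_G^2\le t_{\rm rel}\langle f,f\rangle.\tag{4}$$

**Definition 2 (Resistance).** Put $\rho(x):=h-G(x,x)\in[h/2,h]$. For positions $\mathbf x=(x_1,\dots,x_N)$ and weights $v\in\mathbb R^N$, let
$$U(v;\mathbf x):=\sum_{i\ne j}v_iv_jG(x_i,x_j)+h\sum_iv_i^2=\Big\|\sum_iv_i\delta_{x_i}\Big\|_G^2+\sum_i\rho(x_i)v_i^2 .$$
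For a nonempty set $I$ of agents, $R(I,\mathbf x)$ is the minimum of $U(v;\mathbf x)$ over probability vectors $v$ supported on $I$.

Two independent steps from $x$ and $y$ change the expectation of $G$ by $1-p_0(x,y)\le1$. Hence, for every probability vector $v$,
$$\mathbb E\big[U(v;\mathbf X(t+1))\mid\mathbf X(t)=\mathbf x\big]\le U(v;\mathbf x)+1.\tag{5}$$

The first lemma allows negative mass to be placed at any state when bounding $R$ from above.

**Lemma 1.** Let $v\ge0$ be supported on $I$, and let $\sigma$ be a nonnegative measure on $\mathcal S$. If $\nu:=\sum_iv_i\delta_{x_i}-\sigma$ has total mass one, then
$$R(I,\mathbf x)\le\|\nu\|_G^2+\sum_i\rho(x_i)v_i^2 .$$

*Proof.* Put $c(x):=|\{i\in I:x_i=x\}|/(\rho(x)d(x))$ and $\Gamma:={\rm diag}(1/(1+c))$. The matrix $P^2$ is irreducible and $c\not\equiv0$, so the series $g:=\sum_{n\ge0}(\Gamma P^2)^n\Gamma\mathbf 1$ converges. Its sum is positive and satisfies
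$$cg-1=P^2g-g.$$
Let $v_i^*:=g(x_i)/\rho(x_i)$ for $i\in I$, and $v_i^*:=0$ otherwise. Then $\nu^*:=\sum_iv_i^*\delta_{x_i}=(cg)d$. Integrating the last display against $d$ shows that $v^*$ is a probability vector, and (4) gives $G\nu^*=\bar g-g$. Therefore
$$\langle\nu,\nu^*\rangle_G+\sum_i\rho(x_i)v_iv_i^*=\bar g+\sum_x\sigma(x)g(x)\ge\bar g .$$
The case $v=v^*$, $\sigma=0$ shows that $U(v^*;\mathbf x)=\bar g$. The Cauchy–Schwarz inequality now yields
$$\|\nu\|_G^2+\sum_i\rho(x_i)v_i^2\ge\bar g\ge R(I,\mathbf x).\qquad\square$$

**Definition 3.** A configuration $\mathbf x$ is *balanced* if
$$\frac34\le\frac1N\sum_ip_\tau(x_i,y)\le\frac54\quad\text{for all }y\in\mathcal S.$$

Applying $P$ shows that the same bounds then hold with any $t\ge\tau$ in place of $\tau$.

For the rest of the section, condition on a balanced configuration $\mathbf X(0)=\mathbf x$. Fix a set $I$ with $1\le|I|\le N/2$, and let $I'\supseteq I$ be the set of agents reached from $I$ during $[0,3\tau]$. Define
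$$W_{ij}:=\frac1{N\tau}\sum_{t=2\tau}^{3\tau-1}p_{2t}(x_i,x_j),\qquad b:=\sum_{i\in I,\,j\notin I}W_{ij}.$$

**Lemma 2 (Matching).** Using auxiliary independent coins, one can select disjoint pairs $(i,j)\in I\times I^c$ with the following properties. A pair is selected at a time when its two agents meet, using only the history up to that time. Each pair is selected with probability at least $W_{ij}/12$.

*Proof.* At each time $t\in[2\tau,3\tau)$, a pair in $I\times I^c$ whose agents are both at $x$ *rings* with probability $1/(5N\tau d(x))$. This number is at most one, because $1/d(x)\le1+H$ by (3). Select a pair at its first ring, provided that no other pair sharing an agent with it has rung at that time or earlier. The selected pairs are disjoint.

By reversibility, $\sum_xP^t(x_i,x)P^t(x_j,x)/d(x)=p_{2t}(x_i,x_j)$. Thus the pair $(i,j)$ rings $W_{ij}/5$ times in expectation. After a first ring at $x$, its expected number of further rings is at most
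$$\frac1{5N\tau}\sum_{s=1}^{\tau}p_{2s}(x,x)\le\frac{\tau+H}{5N\tau}\le\frac15 .$$
It therefore rings with probability at least $W_{ij}/6$.

Now condition on the paths of $i$ and $j$ and on the coins of this pair. The expected number of rings of other pairs containing $i$ is at most
$$\frac1{5N\tau}\sum_{t=2\tau}^{3\tau-1}\sum_{l=1}^Np_t(x_l,X_i(t))\le\frac14 .$$
The same bound holds for $j$. With conditional probability at least $1/2$, no competing pair rings. $\square$

**Lemma 3 (Resistance drop).** We have $b>0$ and, with $c_0:=2^{-18}$,
$$\mathbb E\,R(I',\mathbf X(3\tau))\le R(I,\mathbf x)+3\tau-c_0\frac{N\tau}b .$$

*Proof.* Write $R$ and $R'$ for the initial and final resistances. Let $v$ attain $R$, and put
$$a:=\sum_{i\in I,\,j\notin I}v_iW_{ij}.$$

**Case 1: $a>1/8$.** Here $b\ge a>0$. Let the agents carry the weights $v$. When Lemma 2 selects $(i,j)$, move half of the weight of $i$ to $j$, which had none.

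The two agents are at the same state $x$, so the weighted measure of positions is unchanged. Hence $U$ decreases by $\rho(x)v_i^2/2\ge hv_i^2/4$. The final weights form a probability vector supported on $I'$. By (5), Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb ER'\le R+3\tau-\frac h{48}\sum_{i\in I,\,j\notin I}v_i^2W_{ij}\le R+3\tau-\frac{ha^2}{48b}.$$
This suffices, since $48^2\cdot64<2^{18}$.

**Case 2: $a\le1/8$.** We push weight outward by reweighting the agents of $I$ according to their final positions. Put
$$u_t:=\frac1N\sum_{i\in I}p_t(x_i,\cdot),\qquad u_t^c:=\frac1N\sum_{j\notin I}p_t(x_j,\cdot),$$
$$\chi:=\frac{u_\tau}{u_\tau+u^c_\tau},\qquad\xi:=P^{2\tau}\chi-\chi .$$
Since $\mathbf x$ is balanced and $|I|\le N/2$,
$$\chi\le\tfrac43u_\tau,\qquad1-\chi\le\tfrac43u_\tau^c,\qquad\bar\chi\le\tfrac23.\tag{6}$$

*Step 1: the size of $\xi$.* Let
$$e_s:=\langle1-\chi,P^{2s}\chi\rangle=\bar\chi-\langle\chi,P^{2s}\chi\rangle .$$
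This is nondecreasing in $s$ by the spectral expansion. Hence (6) gives
$$e_\tau\le\frac{16}{9\tau}\sum_{s=\tau}^{2\tau-1}\langle u_\tau^c,P^{2s}u_\tau\rangle=\frac{16b}{9N}.\tag{7}$$
We also have
$$\overline{\xi_+}\le e_\tau,\qquad\|\xi d\|_G^2\le\tau\langle\chi,\chi-P^{2\tau}\chi\rangle\le\tau e_\tau.\tag{8}$$
The first bound follows from $\xi\le(1-\chi)P^{2\tau}\chi$. The second uses $(1-z^\tau)^2/(1-z)\le\tau(1-z^\tau)$ at $z=\lambda_k^2$, and then $\chi^2\le\chi$.

*Step 2: $\xi$ is a descent direction.* Let $\nu:=\sum_iv_i\delta_{x_i}$. By (4), $G(\xi d)=\sum_{s=0}^{\tau-1}(\bar\chi-P^{2s}\chi)$. Using (6), we obtain
$$\langle\nu P^{3\tau},\xi d\rangle_G=-\tau(1-\bar\chi)+\sum_iv_i\sum_{s=0}^{\tau-1}P^{3\tau+2s}(1-\chi)(x_i)\le-\frac\tau3+\frac43\tau a\le-\frac\tau6.\tag{9}$$

*Step 3: realizing $\xi$ on the informed agents.* We have $\xi_+\le P^{2\tau}\chi\le\frac43u_{3\tau}$. Thus the function $\omega:=\xi_+/(Nu_{3\tau})$, with $0/0:=0$, satisfies $0\le\omega\le4/(3N)$.

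Let $\eta$ be the probability measure proportional to $\xi_-d$, chosen arbitrarily if $\xi=0$. For $i\in I$, put
$$Y_i:=X_i(3\tau),\qquad\zeta_i:=\omega(Y_i)(\delta_{Y_i}-\eta).$$
The pairs $(Y_i,\zeta_i)$ are independent, and $\|\zeta_i\|_G\le2\sqrt H\,\omega(Y_i)$. Since $\sum_{i\in I}\mathbb P[Y_i=x]=Nu_{3\tau}(x)d(x)$ and $\bar\xi=0$,
$$\mathbb E\sum_{i\in I}\zeta_i=\xi d,\qquad\mathbb E\sum_{i\in I}\omega(Y_i)^2\le\frac4{3N}\,\overline{\xi_+}.\tag{10}$$

For $\theta\ge0$, apply Lemma 1 at time $3\tau$, with weights $v_i+\theta\omega(Y_i)$ on $I$ and with $\sigma=\theta\sum_{i\in I}\omega(Y_i)\eta$. This gives
$$R'\le U(v;\mathbf X(3\tau))+2\theta Z_1+\theta^2Z_2,$$
where, with all sums over $I$,
$$Z_1:=\Big\langle\sum_iv_i\delta_{Y_i},\sum_i\zeta_i\Big\rangle_G+\sum_i\rho(Y_i)v_i\omega(Y_i),$$
$$Z_2:=\Big\|\sum_i\zeta_i\Big\|_G^2+\sum_i\rho(Y_i)\omega(Y_i)^2 .$$

By independence, the inner product in $Z_1$ has mean
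$$\langle\nu P^{3\tau},\xi d\rangle_G+\sum_iv_i\,\mathbb E\langle\delta_{Y_i}-\mathbb E\delta_{Y_i},\zeta_i\rangle_G .$$
Each inner product in the last sum is at most $4H\cdot4/(3N)$. Note that $(4H+h)\cdot4/(3N)\le4h/N=\tau/12$. Hence (9) gives
$$\mathbb EZ_1\le-\frac\tau6+\frac\tau{12}=-\frac\tau{12}.$$
Similarly, (7), (8) and (10) give
$$\mathbb EZ_2\le\|\xi d\|_G^2+(4H+h)\,\mathbb E\sum_i\omega(Y_i)^2\le\frac{13}{12}\tau e_\tau\le\frac{2\tau b}N .$$

Together with (5), these bounds show that
$$\mathbb ER'\le R+3\tau-\frac{\theta\tau}6+\frac{2\theta^2\tau b}N\qquad\text{for all }\theta\ge0 .$$
Since $R'\ge0$, this forces $b>0$. The choice $\theta=N/(24b)$ gives $\mathbb ER'\le R+3\tau-N\tau/(288b)$. $\square$

This completes the analysis of one window. The next section returns to Problem 1.

## 6 Forwarding least-squares TD algorithm

The weights of Section 5 are only a proof device. The agents simply forward what they know, and need no model of the chain.

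**Algorithm 1.**

1. During the first $n\ge1$ steps, agent $i$ forms the record $(i,\hat B_i,\hat y_i)$, where
$$\hat B_i:=\frac1n\sum_{t<n}\phi(X_i(t))\big(\phi(X_i(t))-\gamma\phi(X_i(t+1))\big)^T,\qquad\hat y_i:=\frac1n\sum_{t<n}\phi(X_i(t))\hat r_i(t).$$
2. From time $n$ on, agents that meet merge their sets of records.
3. At any time, agent $i$ averages its records to obtain $(\hat B,\hat y)$. It outputs a minimizer $\hat w_i$ of $\|\hat Bw-\hat y\|_2$ over $\|w\|_2\le1/\mu$, with a common tie-breaking rule.

A message contains at most $N$ records. We make no attempt to minimize its size.

**Proposition 2 (Finite-time convergence).** Under Assumptions 1 and 2, with probability at least $1-\delta$, every agent holds the estimate computed from all $N$ records at time $n+T^*$. At that time,
$$\mathbb E\max_i\|\hat w_i-w^*\|_2^2\le\frac{40}{\mu^4N}\min\Big\{1,\frac{3t_{\rm rel}}n\Big\}+\frac{4\delta}{\mu^2}.$$

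*Proof.* The first statement is Proposition 1, applied to $[n,n+T^*]$ by stationarity. On the exceptional event, the squared error is at most $4/\mu^2$.

Let $\hat B,\hat y,\hat w$ be computed from all records, and put $\Delta:=\|\hat B-B\|_F/\mu+\|\hat y-y\|_2$. Since $w^*$ is feasible,
$$\mu\|\hat w-w^*\|_2\le\|B\hat w-y\|_2\le\|\hat B\hat w-\hat y\|_2+\Delta\le\|\hat Bw^*-\hat y\|_2+\Delta\le2\Delta .$$

Consider a centered scalar function $F_t$ of one agent's transition and reward at time $t$. For $k\ge1$, we have $\mathbb E[F_0F_k]=\langle f,P^{k-1}g\rangle$, where $f$ and $g$ are the conditional means of $F_0$ given the arrival and departure states. This is at most $\lambda_2^{k-1}\mathbb EF_0^2$ in absolute value. An average over $n$ steps therefore has variance at most $\min\{1,3t_{\rm rel}/n\}\,\mathbb EF_0^2$.

The agents are independent, $\hat B$ and $\hat y$ are unbiased, and their summands have norms at most $2$ and $1$. As $\mu\le1$, it follows that $\mathbb E\Delta^2\le10\min\{1,3t_{\rm rel}/n\}/(\mu^2N)$. $\square$

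In particular, $n=1$ and $\delta=1/N$ give mean-square error $O(1/N)$ in time (1), up to logarithms. We next show that even constant accuracy can require this long.

Let $L$ be a multiple of $4$ and let $M\ge L$. The *ring chain* has state space $\mathbb Z_L\times\{1,\dots,M\}$, so $S=LM$. Its first coordinate moves by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Its second coordinate is redrawn uniformly at every step.

The eigenvalues are $\cos^2(\pi k/L)$ for $0\le k<L$, together with $S-L$ zeros. By symmetry and (2),
$$t_{\rm rel}=\frac1{\sin^2(\pi/L)}\asymp L^2,\qquad H=S-L+\frac{L^2-1}3\asymp S .$$
These chains realize every pair $1\le t_{\rm rel}\le H$ up to universal factors.

**Proposition 3 (Optimality).** Consider the ring chain with $\phi\equiv1$, and let
$$1\le T\le\tfrac1{100}\max\big\{S/N,\ L\sqrt{S/N},\ L\big\}.$$
For every algorithm for Problem 1, even one that knows $P$, there are rewards for which the output of agent 1 at time $T$ satisfies
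$$\mathbb E|\hat w_1-w^*|\ge\frac1{80(1-\gamma)} .$$

*Proof.* Let $A$ and $A'$ be the sets of states whose first coordinates lie in $[0,L/4)$ and $[L/2,3L/4)$, respectively. Take $r_1=0$ and the deterministic rewards $r_i=\theta\mathbf 1_A$ for $i\ge2$, where $\theta\in\{0,1\}$. The two values of $w^*$ differ by at least $1/(8(1-\gamma))$.

Run both instances with the same trajectories and random seeds. Let $E$ be the event that no agent $i\ge2$ is in $A$ at some time $t\le T$ and reaches agent 1 during $[t,T]$. On $E$, the two outputs coincide. By the triangle inequality, it suffices to prove $\mathbb P[E]\ge1/5$.

If the maximum in the statement is $S/N$, agent 1 meets someone with probability at most $(T+1)N/S\le1/50$, and we are done.

Otherwise, reverse time and condition on agent 1 starting at a state $x\in A'$. Fix a relay from agent 1 through $k$ further distinct agents at strictly increasing times. Its meetings all occur with probability $S^{-k}$. Given that they occur, the path that follows the current carrier, and then the last carrier until time $T$, is a $P$-chain from $x$.

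There are at most $\binom{T+1}kN^k$ such relays. The probability that one of these paths visits $A$ is therefore at most
$$(1+N/S)^{T+1}\,\mathbb P_x[\text{visit }A\text{ by time }T]\le2\exp\Big(\frac{2TN}S-\frac{L^2}{32T}\Big),\tag{11}$$
by the maximal Azuma–Hoeffding inequality.

If the maximum is $L$, then $T<L/4$ and the left side vanishes. If it is $L\sqrt{S/N}$, then $z:=L\sqrt{N/S}\ge1$, and the right side is at most $2e^{-3z}<1/10$. Since $d(A')=1/4$, we get $\mathbb P[E]\ge9/40$ in both cases. $\square$

We now turn to the usual distributed algorithms. Take $\phi\equiv1$, $\hat r_1\equiv1$ and $\hat r_i\equiv0$ for $i\ge2$, so that $w^*=1/(N(1-\gamma))$. Call a scheme *linear and sum-preserving* if, on this instance, the agents' vectors obey
$$z_i(0)=0,\qquad z_i(t+1)=A_tz_i(t)+\hat r_i\,q_t+e_i(t),$$
and $\hat w_i(t)$ is the first coordinate of $z_i(t)$. Here $A_t$ and $q_t$ are deterministic. The exchange terms $e_i(t)$ may depend arbitrarily on the trajectories up to time $t$, but they must sum to zero over the agents at each state.

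Laplacian terms of the encounter graph have this property. The class thus contains DGTD, started at zero and with inactive projections, together with its averaged iterates. It also contains consensus TD-learning with doubly stochastic weights, with or without momentum.

**Proposition 4 (No acceleration by linear exchange).** Let $P\varphi=\lambda_2\varphi$ with $\max_x|\varphi(x)|=1$. Under Assumptions 1 and 2, every linear sum-preserving scheme satisfies
$$\frac1N\sum_i\frac{\mathbb E|\hat w_i(t)-w^*|}{w^*}\ge\frac14\lambda_2^t\,\overline{|\varphi|}\qquad\text{for all }t\ge0 .$$

*Proof.* The total $z(t):=\sum_iz_i(t)$ is deterministic, since $z(t+1)=A_tz(t)+q_t$. Let $V(t):=\sum_iz_i(t)\varphi(X_i(t))$, and let $\mathcal F_t$ be the history up to time $t$. The exchange terms cancel at each state, so
$$\mathbb E[V(t+1)\mid\mathcal F_t]=\lambda_2\big(A_tV(t)+q_t\varphi(X_1(t))\big).$$
By induction, $\mathbb E[V(t)\mid\mathcal F_0]=\lambda_2^tz(t)\varphi(X_1(0))$.

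Let $\alpha$ be the first coordinate of $z(t)$, and put $\mathcal E:=\sum_i\mathbb E|\hat w_i(t)-w^*|$. Multiply $\sum_i(\hat w_i(t)-w^*)\varphi(X_i(t))$ by the sign of $\varphi(X_1(0))$ and take expectations. Since the agents are independent and $\bar\varphi=0$, this gives
$$\mathcal E\ge\lambda_2^t\,|\alpha-w^*|\,\overline{|\varphi|}.$$
Also $\mathcal E\ge|\alpha-Nw^*|$. At least one of $|\alpha-w^*|$ and $|\alpha-Nw^*|$ is at least $Nw^*/4$. $\square$

**Remark 2.** Reversibility cannot be dropped from the bound $\tilde O(H/\sqrt N)$. Consider the walk on $\mathbb Z_L$ with steps $0,1,2$ of probabilities $\frac14,\frac12,\frac14$. It has $H=O(L)$, because each lap hits a given state with constant probability. In a frame moving at unit speed, its encounters are those of the lazy walk. The estimate (11), which also holds for $M=1$, then shows that spreading needs $\Omega(L\sqrt{L/N})$ steps for $N\le L$.

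## 7 Examples

We illustrate the bounds using standard estimates of hitting and relaxation times [16,17]. In each example, $N\le S$ and $\delta=1/N$.

**Example 1.** For the lazy walk on a planar square grid, $H=O(S\log S)$ and $t_{\rm rel}=O(S)$. Hence $T^*=\tilde O(S/\sqrt N)$, the rate of [9]. On a grid of side $L$ in fixed dimension $k\ge3$, we have $H=O(L^k)$ and $t_{\rm rel}=O(L^2)$. Hence
$$T^*=\tilde O\big(L^k/N+L^{1+k/2}/\sqrt N\big),$$
which exhibits the two regimes found in [10].

**Example 2.** Model uneven terrain by giving the grid edges arbitrary conductances between two positive constants. The estimates of $H$ persist by the commute-time identity and Rayleigh monotonicity. Those of $t_{\rm rel}$ persist by comparison of Dirichlet forms. The rates of Example 1 therefore hold without any further analysis of the walk.

**Example 3.** Take the ring chain with $M=L$ and $N=L^2$ agents, and the rewards of Proposition 4. With high probability, Algorithm 1 with $n=1$ gives every agent the exact value after $\tilde O(L)$ steps. The eigenfunction $\cos(2\pi x/L)$ of the first coordinate has $\overline{|\varphi|}\ge1/2$. Every linear sum-preserving scheme therefore needs $\Omega(L^2)$ steps to reach mean relative error $1/16$.

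## 8 Conclusion

For agents that communicate only by meeting, we determined the worst-case time for distributed policy evaluation on lazy reversible chains, up to logarithms. It is given by (1). Forwarding attains it, whereas linear sum-preserving exchange is limited by the relaxation of the chain. The exact logarithmic factors remain open. So does the right general law for nonreversible motion, which includes the waypoint model used in the example of [1].

## Appendix

### A Proof of Proposition 1

Take $C_1\ge96$, so that $N\tau\ge96H$ and Section 5 applies. Fix a source agent. Let $I_k$ be the set of agents it reaches during $[0,3\tau k]$, and put
$$R_k:=R(I_k,\mathbf X(3\tau k)),\qquad K:=\sqrt{1+t_{\rm rel}/\tau}.$$
The pair $(I_k,\mathbf X(3\tau k))$ is a Markov chain. We first bound the time it needs to double the informed set.

**Lemma 4 (Doubling).** Start this chain from any state with $|I_0|=m\ge1$. Let $k^*$ be the first $k\ge0$ at which $|I_k|\ge2m$, or $|I_k|>N/2$, or $\mathbf X(3\tau k)$ is not balanced. Then $\mathbb Ek^*\le C_3K$, where $C_3:=2+108/c_0$.

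*Proof.* Whether $k^*=0$ is determined by the initial state, so assume $k^*\ge1$. Fix an integer $n\ge1$ and put $\kappa:=\min\{k^*,n\}$. For $k<\kappa$, let $b_k$ be the quantity $b$ of Section 5 for window $k$.

Each pair selected in Lemma 2 informs a new agent. The windows before window $\kappa-1$ therefore select fewer than $m$ pairs in total. Window $\kappa-1$ selects at most $|I_{\kappa-1}|<2m$ pairs. Hence Lemma 2 gives
$$\mathbb E\sum_{k<\kappa}b_k\le36m.\tag{12}$$

Next, bound $R_1$ by using uniform weights on $I_0$. The initial configuration is balanced, so $\langle u_{3\tau},u_{3\tau}\rangle\le5m/(4N)$. Independence of the agents and (4) give
$$\mathbb ER_1\le\frac{N^2}{m^2}\|u_{3\tau}d\|_G^2+\frac hm\le\frac{5N\tau K^2}{4m}.$$
Summing Lemma 3 over $1\le k<\kappa$, and using $R_\kappa\ge0$, we obtain
$$\mathbb E\sum_{1\le k<\kappa}\Big(\frac{c_0N}{b_k}-3\Big)\le\frac{5NK^2}{4m}.\tag{13}$$

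Let $\beta:=c_0m/(3K)$, so that $c_0N/\beta\ge3$. Since $1/b\ge2/\beta-b/\beta^2$ for every $b>0$,
$$\frac{c_0N}{b_k}-3\ge\frac{c_0N}\beta\Big(1-\frac{b_k}\beta\Big).$$
Combining this with (12) and (13) yields
$$\mathbb E\kappa-1\le\frac{5K^2\beta}{4c_0m}+\frac{36m}\beta=\Big(\frac5{12}+\frac{108}{c_0}\Big)K .$$
Letting $n\to\infty$ finishes the proof. $\square$

*Reaching a majority.* Group the windows into $n:=\lceil8\ln(4N/\delta)\rceil$ blocks of $J:=\lceil2C_3K\rceil$ windows each, and put $T_1:=3\tau Jn$. Call a block successful if the stopping time of Lemma 4, started at the beginning of that block, is at most $J$.

By Markov's inequality, each block is successful with conditional probability at least $1/2$. The number of successful blocks therefore dominates a binomial variable with parameters $n$ and $1/2$. By Hoeffding's inequality, it is at least $n/4\ge\log_2N$, except with probability $e^{-n/8}\le\delta/(4N)$.

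Suppose that this happens and that all configurations $\mathbf X(3\tau k)$, $0\le k\le Jn$, are balanced. Then the source reaches more than $N/2$ agents by time $T_1$. Otherwise its informed set would have doubled at least $\log_2N$ times while staying of size at most $N/2$.

*Balance.* Fix a time $t$ and a state $y$. By stationarity, the variables $p_\tau(X_i(t),y)-1$ are independent and centered. By (3), they are bounded by $H/\tau$ in absolute value and have variance $p_{2\tau}(y,y)-1\le H/\tau$. Bernstein's inequality and a union bound show that one of the configurations above is unbalanced with probability at most
$$2S(Jn+1)\exp\Big(-\frac{N\tau}{35H}\Big).$$
Since $S\le2H$ and $K\le\sqrt{2H}$, the prefactor is at most a universal constant times $(NH/\delta)^3$. This constant does not depend on $C_1$. The exponential is at most $(NH/\delta)^{-C_1/35}$, and $NH/\delta\ge4$. A sufficiently large universal $C_1$ therefore makes the product at most $\delta/4$.

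A union bound over the sources now shows that, with probability at least $1-\delta/2$, every agent reaches more than $N/2$ agents during $[0,T_1]$.

*Time reversal.* The process $(\mathbf X(2T_1-t))_{0\le t\le T_1}$ has the same law as $(\mathbf X(t))_{0\le t\le T_1}$. Hence, with probability at least $1-\delta/2$, every agent is reached by more than $N/2$ agents during $[T_1,2T_1]$.

When both events hold, fix any $i$ and $j$. The majority reached by $i$ intersects the majority that reaches $j$, so $i$ reaches $j$ during $[0,2T_1]$. Finally,
$$2T_1=O\big(\tau K\ln(N/\delta)\big),\qquad\tau K\le\tau+\sqrt{\tau\,t_{\rm rel}},$$
so $2T_1\le T^*$ for a universal $C_2$. $\square$
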